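# JOINT LIMITS FOR ADAPTIVE MIXTURES OF IMPORTANCE SAMPLING SCHEMES

Claude

*Autonomous unpublished manuscript*

The Rao–Blackwellized $D$-kernel population Monte Carlo algorithm is known to recover the Kullback-optimal mixture when the sample size $N$ is sent to infinity first and the number of iterations afterwards. We let both grow together, assuming only that the log-densities of the kernels are integrable and that the optimum is unique. A schedule $t_N\to\infty$ recovers the optimum in every such model if and only if $\log t_N=o(\sqrt{\log N\log\log N})$. At this scale we give an explicit admissible constant, which three-kernel examples show to be optimal in the worst case. The range extends to $t_N=O(N)$ if the update of the mixture weights is itself Rao–Blackwellized, or if the optimal importance weight has finite variance. In all these ranges, a central limit theorem holds with the variance of the optimal mixture whenever that variance is finite. The law of large numbers holds for $t_N=O(N)$ under mere positivity of the kernels, and under that assumption the linear range is maximal.

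## 1. Introduction.

1.1. *Two asymptotics.* Population Monte Carlo (PMC) [4] iterates importance sampling and resampling, and uses each sample to tune the next proposal. In the $D$-kernel scheme of Douc, Guillin, Marin and Robert [11], the proposal is a mixture of $D$ fixed Markov kernels. Its weights $\alpha^{t,N}$ at iteration $t$ are learned from $N$ particles. The main result of [11] (Propositions 4.3 and 5.1) is the iterated limit

$$\lim_{t\to\infty}\ \lim_{N\to\infty}\alpha^{t,N}=\alpha^\star,\tag{1}$$

where the inner limit is in probability and $\alpha^\star$ minimizes a Kullback divergence. It comes with a law of large numbers (LLN) and a central limit theorem (CLT), both for fixed $t$.

A run has one value of $N$ and one value of $t$, and both must be large if it is to approach $\alpha^\star$. A diagonal argument extracts from (1) some sequence $t_N\to\infty$ along which convergence holds, but that sequence depends on the model and has no guaranteed rate of growth. There is a real obstacle here. The importance weights need not have any moment beyond the first, so one particle may occasionally take over the population. Moreover, a kernel that goes unselected for a single iteration is lost forever.

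1.2. *Earlier work.* Cappé et al. [3] replace the component indicators in the update by their conditional expectations. They report a large gain in robustness, and their convergence statements are again for fixed $t$. The deterministic recursion behind the outer limit in (1) is well understood [5, 6] and has been extended to $\alpha$-divergences [7, 8].

Asymptotics in the number of iterations are available for other adaptive samplers, with parametric independent proposals. Marin, Pudlo and Sedki [13] use increasing sample sizes, Delyon and Portier [10] obtain an oracle CLT under moment conditions, and Akyildiz and Míguez [1] treat exponential families. For particle filters, time-uniform results rest on mixing or Lyapunov conditions [9, 15, 16]. The assumptions of [11] provide none of these conditions, and we know of no joint limit with an explicit range of $t_N$ under them.

We borrow three ideas. The entropy inequality of Section 4.1 goes back to [5, 6]. Dominating the law of a particle by a multiple of the target on a good event is a device used by Marion, Mathews and Schmidler [14] for bounded weights. The triangular area bound of the Appendix is modeled on the one-big-jump picture of a busy period in queueing theory [2].

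1.3. *Results and plan.* Put

$$\Lambda_N=\exp\sqrt{\log N\,\log\log N},\qquad \theta=\frac{a}{1-b},$$

where $a$ is the smallest positive coordinate of $\alpha^\star$ and $b$ is its smallest coordinate. Consider the algorithm of [11] under the assumptions of that paper, namely integrable log-kernels and a unique optimum. We prove that

$$\alpha^{t_N,N}\xrightarrow{\ \mathbb P\ }\alpha^\star\quad\text{whenever } t_N\to\infty\text{ and }t_N\le\Lambda_N^{c}\text{ for some }c<\sqrt{2\theta}.$$

Conversely, for $0<\theta_0\le1/2$ and $c>\sqrt{2\theta_0}$, convergence fails at time $\lceil\Lambda_N^c\rceil$ in models whose $\theta$ is arbitrarily close to $\theta_0$. With the update of [3], the same assumptions give convergence for every diverging $t_N=O(N)$. The two updates have the same limit for fixed $t$, so this difference cannot be seen in (1).

The scale $\Lambda_N$ has the following informal explanation. The assumptions allow a region of mass about $1/\log N$ that $N$ particles cannot leave. Roughly once in $u$ iterations, a particle of weight $Nu$ falls into it, and only a fraction $1/u$ of the population remains outside. That fraction then grows by a factor of about $\log N$ per iteration. Meanwhile, a kernel that is useless inside the region has its weight multiplied by the current fraction at every step. The accumulated loss is about $\exp\{-(\log u)^2/(2\log\log N)\}$, which is a power of $N$ when $u$ is a power of $\Lambda_N$.

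Section 2 sets out the algorithm, and Section 3 proves the LLN over a linear number of iterations. Section 4 derives a drift inequality for the mixture weights. Section 5 contains the main theorem and the CLT, and Section 6 gives the counterexamples.

## 2. The $D$-kernel PMC algorithm.

2.1. *The framework.* The target $\pi$, the initial proposal $\nu_0\gg\pi$ and the Markov kernels $Q_1,\dots,Q_D$ ($D\ge2$) have finite densities $\pi$, $\nu_0$ and $q_d$ with respect to a $\sigma$-finite measure $\mu$ on $(\Omega,\mathcal A)$. Write $\bar\pi=\pi\otimes\pi$, and $q_\alpha=\sum_d\alpha_dq_d$ for $\alpha$ in the simplex $\mathscr S$ of $\mathbb R^D$. The assumptions of [11] are

(A1) $\bar\pi\{q_d=0\}=0$ for every $d$;

(A2) $\bar\pi(|\log q_d|)<\infty$ for every $d$.

Under (A2), the criterion $\mathcal E(\alpha)=\bar\pi(\log q_\alpha)$ is continuous and concave. Up to an additive constant, it is minus the Kullback divergence between $\bar\pi$ and $\pi(dx)q_\alpha(x,y)\mu(dy)$. We list separately the condition

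(A3) $\mathcal E$ has a unique maximizer $\alpha^\star$ in $\mathscr S$.

In [11], this is deduced from strict concavity, which presupposes that distinct weights give distinct mixtures. Let $w_\star(x,y)=\pi(y)/q_{\alpha^\star}(x,y)$. In one case we shall also assume that this optimal importance weight has finite variance:

(A4) $\bar\pi(w_\star)<\infty$.

2.2. *The algorithm and its two updates.*

RAO–BLACKWELLIZED $D$-KERNEL PMC. At time 0, draw $x_{1,0},\dots,x_{N,0}$ independently from $\nu_0$, with weights $\omega_{i,0}=(\pi/\nu_0)(x_{i,0})$. Set $\alpha^{1,N}=(1/D,\dots,1/D)$. At time $t\ge1$:

(a) draw $N$ independent ancestors $\tilde x_{i,t-1}$ from the previous weighted sample, and $N$ independent labels $K_{i,t}$ from $\alpha^{t,N}$;

(b) draw $x_{i,t}\sim Q_{K_{i,t}}(\tilde x_{i,t-1},\cdot)$ and set $\omega_{i,t}=\pi(x_{i,t})/q_{\alpha^{t,N}}(\tilde x_{i,t-1},x_{i,t})$;

(c) with $\bar\omega_{i,t}$ the normalized weights, apply one of the rules

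$$\alpha_d^{t+1,N}=\sum_i\bar\omega_{i,t}\,\mathbb I\{K_{i,t}=d\},\tag{U1}$$

$$\alpha_d^{t+1,N}=\sum_i\bar\omega_{i,t}\,\frac{\alpha^{t,N}_dq_d}{q_{\alpha^{t,N}}}(\tilde x_{i,t-1},x_{i,t}).\tag{U2}$$

Rule (U1) is that of [11]. Rule (U2) is that of [3], written for Markov kernels. We use the notation

$$\gamma_t=\frac1N\sum_i\omega_{i,t}\delta_{x_{i,t}},\qquad Z_t=\gamma_t(1),\qquad \eta_t=\frac{\gamma_t}{Z_t},\qquad \Gamma_t(\varphi)=\frac1N\sum_i\omega_{i,t}\varphi(\tilde x_{i,t-1},x_{i,t}).$$

If $Z_t=0$, we formally set $\eta_t=\pi$ and leave the mixture weights unchanged. Proposition 3.1 shows that this convention is immaterial over $O(N)$ iterations.

Let $\mathcal F_t$ be generated by all draws through iteration $t$, and let $\mathcal F_{-1}$ be trivial. Given $\mathcal F_{t-1}$, the triples $(\tilde x_{i,t-1},K_{i,t},x_{i,t})$ are i.i.d. Under (A1), for $f,\varphi\ge0$,

$$\mathbb E[\gamma_t(f)\mid\mathcal F_{t-1}]=\pi(f),\qquad \mathbb E[\Gamma_t(\varphi)\mid\mathcal F_{t-1}]=(\eta_{t-1}\otimes\pi)(\varphi).\tag{2}$$

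Indeed, both relations always hold with $\le$. Hence $\eta_t$ almost surely does not charge the $\pi$-null set of those $x$ for which $\pi\{y:\min_dq_d(x,y)=0\}>0$, and equality follows.

We shall often use Chernoff's bound. If $\bar Y$ is the average of $N$ i.i.d. variables in $[0,K]$ with mean $m$, then

$$\mathbb P(\bar Y<(1-s)m)\le\exp\{-s^2Nm/(2K)\},\qquad 0<s<1.\tag{3}$$

We write $\mathbb E[X;A]=\mathbb E[X\mathbb I_A]$, and "w.h.p." means with probability tending to one as $N\to\infty$.

## 3. Stability of the population.

This section uses only (A1). The mixture weights may be updated by any rule for which $\alpha^{t,N}$ is $\mathcal F_{t-1}$-measurable.

3.1. *The inverse mass of a good set.* For $M\ge1$, let

$$A_M=\{(x,y):\pi(y)\le M,\ M^{-1}\le q_d(x,y)\le M\text{ for all }d\},\qquad m_M(x)=\pi\{y:(x,y)\notin A_M\}.$$

On $A_M$ we have $\pi(y)/q_\alpha\le M^2$ and $M^{-2}\le q_d/q_\alpha\le M^2$ for every $\alpha$. By (A1), $m_M\downarrow0$ $\pi$-almost everywhere. Egorov's theorem provides a set $G$ with

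$$\pi(G)\ge7/8,\qquad \sup_Gm_M\to0\quad(M\to\infty).$$

Fix $M_0$ such that $m_{M_0}\le1/4$ on $G$, and put

$$R_t=1/\eta_t(G),\qquad\varphi_0(x,y)=\mathbb I_{A_{M_0}}(x,y)\mathbb I_G(y).$$

Let $\tau=0$ if $\gamma_0(G)<1/2$ or $R_0>2$. Otherwise, let $\tau$ be the first $t\ge1$ at which $\Gamma_t(\varphi_0)<\eta_{t-1}(G)/4$. By induction, $Z_t\ge\gamma_t(G)>0$ for $t<\tau$.

PROPOSITION 3.1. *Under* (A1):

(i) $\mathbb E[R_t;\tau>t]\le2$ *and* $\mathbb E[R_t\,\eta_t(f);\tau>t]\le8\pi(f)$ *for all $N$, $t$ and $f\ge0$;*

(ii) $\sup_{t\ge0}\mathbb E[|\gamma_t(h)-\pi(h)|;\tau\ge t]\to0$ *for every* $h\in L^1(\pi)$;

(iii) $\mathbb P(\tau\le T_N)\to0$ *whenever* $T_N=O(N)$.

Since $R_t\ge1$, part (i) also gives $\mathbb E[\eta_t(f);\tau>t]\le8\pi(f)$.

PROOF. For $1\le t<\tau$ we have $\gamma_t(G)\ge1/(4R_{t-1})$. Therefore

$$R_t=1+\frac{\gamma_t(G^c)}{\gamma_t(G)}\le1+4R_{t-1}\gamma_t(G^c),\qquad R_t\eta_t(f)=\frac{\gamma_t(f)}{\gamma_t(G)}\le4R_{t-1}\gamma_t(f).\tag{4}$$

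Integrate the right-hand sides over the larger event $\{\tau>t-1\}\in\mathcal F_{t-1}$, using (2) and $4\pi(G^c)\le1/2$. Part (i) follows by induction, the case $t=0$ being immediate from the definition of $\tau$.

In (ii), the term $t=0$ is handled by the usual LLN in $L^1$. For $t\ge1$, write $h(y)=\varphi_1+\varphi_2$ with $\varphi_1=h(y)\mathbb I\{|h(y)|\le M\}\mathbb I_{A_M}$, and center each $\Gamma_t(\varphi_k)$ at its conditional mean. A variance bound for $\varphi_1$ and part (i) for $\varphi_2$ give

$$\mathbb E[|\gamma_t(h)-\pi(h)|;\tau\ge t]\le M^3N^{-1/2}+16\,\bar\pi(|\varphi_2|).$$

Let $N\to\infty$ and then $M\to\infty$.

For (iii), let $e_N$ be the supremum in (ii) for $h=\mathbb I_{G^c}$, and let $r_t=\mathbb E[(R_t-2)^+;\tau>t]$. By (4), for $1\le t<\tau$,

$$(R_t-2)^+\le4\gamma_t(G^c)(R_{t-1}-2)^++8|\gamma_t(G^c)-\pi(G^c)|.$$

Thus $r_t\le r_{t-1}/2+8e_N$. Since $r_0=0$, we get $r_t\le16e_N$ for all $t$.

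The conditional mean of $\Gamma_t(\varphi_0)$ is at least $\eta_{t-1}(G)/2$. With $c_0=1/(16M_0^2)$, inequality (3) gives, on $\{\tau>t-1\}$,

$$\mathbb P(\tau=t\mid\mathcal F_{t-1})\le e^{-c_0N/R_{t-1}}\le e^{-c_0N/4}+\frac{2(R_{t-1}-2)^+}{c_0N}.$$

The last step separates the cases $R_{t-1}\le4$ and $R_{t-1}>4$, and uses $e^{-x}\le1/x$ in the second. Hence $\sup_{t\ge1}\mathbb P(\tau=t)=o(1/N)$. Finally, $\mathbb P(\tau=0)\to0$ by the LLN. □

3.2. *The law of large numbers.* The next result extends Theorem 5.1 of [11] from fixed $t$ to $t=O(N)$ under the same assumption.

THEOREM 3.1. *Under* (A1), *for every $h\in L^1(\pi)$ and every sequence $t_N=O(N)$,*

$$\sum_i\bar\omega_{i,t_N}h(x_{i,t_N})\xrightarrow{\ \mathbb P\ }\pi(h)\qquad\text{and}\qquad\frac1N\sum_ih(\tilde x_{i,t_N})\xrightarrow{\ \mathbb P\ }\pi(h).$$

PROOF. Parts (ii) and (iii) of Proposition 3.1, applied to $h$ and to $1$, give the first limit. Given $\mathcal F_t$, the $\tilde x_{i,t}$ are i.i.d. with law $\eta_t$. Truncating $h$ at level $M$ and using part (i), we obtain

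$$\mathbb E\Big[\Big|\frac1N\sum_ih(\tilde x_{i,t})-\eta_t(h)\Big|;\tau>t\Big]\le MN^{-1/2}+16\pi(|h|\mathbb I\{|h|>M\}).$$

This yields the second limit. □

## 4. The Kullback divergence.

Throughout this section, (A1)–(A3) are in force.

4.1. *An entropy inequality.* Let $S=\{d:\alpha^\star_d>0\}$ and define

$$V(\alpha)=\sum_{d\in S}\alpha^\star_d\log\frac{\alpha^\star_d}{\alpha_d},\qquad\Delta(\alpha)=\mathcal E(\alpha^\star)-\mathcal E(\alpha),\qquad\kappa(v)=1\wedge\inf\{\Delta(\alpha):V(\alpha)>v\}.$$

The function $V$ is nonnegative, and it vanishes and is continuous at $\alpha^\star$. By compactness and (A3), $\kappa(v)>0$ for $v>0$. Since the entropy of $\alpha^\star$ is at most $\log D$,

$$\min_{d\in S}\alpha_d\ge\exp\{-(V(\alpha)+\log D)/a\}.\tag{5}$$

We abbreviate $V_t=V(\alpha^{t,N})$ and $\Delta_t=\Delta(\alpha^{t,N})$. Note that $V_1\le v_0:=\log D$.

LEMMA 4.1. *Let $\varepsilon>0$. For $M$ large enough, the functions $g_d(\alpha)=\bar\pi(\mathbb I_{A_M}q_d/q_\alpha)$ satisfy*

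$$\sum_{d\in S}\alpha^\star_d\log g_d(\alpha)>\Delta(\alpha)-\varepsilon\qquad\text{for all }\alpha\in\mathscr S.$$

PROOF. The point $\alpha^\star$ maximizes $\mathcal E$ in the relative interior of the face indexed by $S$. The partial derivatives $\bar\pi(q_d/q_{\alpha^\star})$, $d\in S$, are therefore equal. Their $\alpha^\star$-average is 1, so each equals 1. Jensen's inequality for the probability measure $(q_d/q_{\alpha^\star})\bar\pi$ gives

$$\log\bar\pi(q_d/q_\alpha)\ge\bar\pi\Big(\frac{q_d}{q_{\alpha^\star}}\log\frac{q_{\alpha^\star}}{q_\alpha}\Big).$$

Averaging, we find $\sum_{d\in S}\alpha^\star_d\log\bar\pi(q_d/q_\alpha)\ge\Delta(\alpha)$.

For $M\ge M_0$, the set of $\alpha$ satisfying the inequality of the lemma is open, and it increases with $M$. By monotone convergence these sets cover the compact set $\mathscr S$, so one of them equals $\mathscr S$. □

4.2. *Its Monte Carlo counterpart.* Fix $\varepsilon\in(0,1/4]$, and fix $M\ge M_0$ as in Lemma 4.1. Below, $C$ and $c_1$ are positive constants that may change from line to line. They depend on the model and on $\varepsilon$, but not on $t$ or $N$, and $N$ is taken large.

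Let $f_{d,\alpha}(x)=\int(\mathbb I_{A_M}q_d/q_\alpha)(x,y)\,\pi(dy)$. Then

$$\tfrac34M^{-2}\,\mathbb I_G\le f_{d,\alpha}\le M^2,\qquad g_d(\alpha)=\pi(f_{d,\alpha})\in[\tfrac12M^{-2},M^2].\tag{6}$$

On $A_M$ we have $|q_\alpha/q_\beta-1|\le M^2\|\alpha-\beta\|_1$. So there is a finite set $\mathscr S_0\subset\mathscr S$ such that every $\alpha$ admits $\beta\in\mathscr S_0$ with $e^{-\varepsilon}f_{d,\beta}\le f_{d,\alpha}\le e^{\varepsilon}f_{d,\beta}$ for all $d$.

We need a second good set, which grows with $N$. With $\varepsilon'=(1-e^{-\varepsilon})/(2M^4)$, put

$$G_N=\{x:m_{N^{1/8}}(x)\le\varepsilon'\},\qquad\rho_t=\eta_t(G_N),\qquad\rho_{-1}=1.$$

For large $N$ we have $G\subset G_N$, so that $\rho_t\ge1/R_t$. Also $\pi\{y:\pi(y)>N^{1/8}\}\le\varepsilon'/2$. Markov's inequality and (A2) then give

$$\pi(G_N^c)\le\frac2{\varepsilon'}\,\bar\pi\Big\{\max_d|\log q_d|>\tfrac18\log N\Big\}=o(1/\log N).\tag{7}$$

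Since $\log(1/\rho_t)\le\eta_t(G_N^c)/\rho_t\le R_t\eta_t(G_N^c)$, Proposition 3.1(i) implies

$$\sup_t\mathbb E[\log(1/\rho_t);\tau>t]=o(1/\log N).\tag{8}$$

Let $\mathcal H$ consist of $\mathbb I_{G_N}$ and the functions $f_{d,\beta}$ with $\beta\in\mathscr S_0$. Define the events

$$B_t=\{\gamma_t(f)\ge e^{-2\varepsilon}\rho_{t-1}\pi(f)\text{ for all }f\in\mathcal H\},\qquad t\ge0,$$

$$E_t=\{Z_t\alpha_d^{t+1,N}\ge e^{-\varepsilon}\alpha_d^{t,N}\eta_{t-1}(f_{d,\alpha^{t,N}})\text{ for all }d\in S\},\qquad t\ge1.$$

Finally, let $\zeta_t=\log\{(Z_t+\varepsilon)/(1+\varepsilon)\}$. Then

$$\mathbb E[e^{\zeta_t}\mid\mathcal F_{t-1}]=1,\qquad\zeta_t\ge-C,\qquad\log Z_t\le\zeta_t+\varepsilon.\tag{9}$$

PROPOSITION 4.1. *Put $\underline\alpha_t=\min_{d\in S}\alpha_d^{t,N}$ under* (U1) *and $\underline\alpha_t=1$ under* (U2). *Then $\mathbb P(B_0)\to1$ and, for $t\ge1$,*

$$\mathbb P(B_t^c\mid\mathcal F_{t-1})\le Ce^{-c_1N^{3/4}/R_{t-1}},\qquad\mathbb P(E_t^c\mid\mathcal F_{t-1})\le Ce^{-c_1N\underline\alpha_t/R_{t-1}}.\tag{10}$$

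*On $B_{t-1}\cap E_t\cap\{\tau>t,\ V_t<\infty\}$ we have, for $d\in S$,*

$$\log\frac{\alpha_d^{t,N}}{\alpha_d^{t+1,N}}\le-\log g_d(\alpha^{t,N})+7\varepsilon+\zeta_{t-1}+\zeta_t+\log\frac1{\rho_{t-2}},\tag{11}$$

*and consequently*

$$V_{t+1}\le V_t-\Delta_t+8\varepsilon+\zeta_{t-1}+\zeta_t+\log(1/\rho_{t-2}).\tag{12}$$

PROOF. The assertion on $B_0$ follows from the LLN and from $\mathbb E\gamma_0(G_N^c)\to0$.

For $f\in\mathcal H$, bound $\gamma_t(f)$ below by $\Gamma_t(f(y)\mathbb I_{A_{N^{1/8}}})$. The terms of this average are at most $M^2N^{1/4}$. By (6), their conditional mean is at least

$$\rho_{t-1}\{\pi(f)-M^2\varepsilon'\}\ge e^{-\varepsilon}\rho_{t-1}\pi(f).$$

The first bound in (10) follows from (3).

Under (U1), $Z_t\alpha_d^{t+1,N}$ is at least the average of the variables $\omega_{i,t}\mathbb I\{K_{i,t}=d\}\mathbb I_{A_M}(\tilde x_{i,t-1},x_{i,t})$. These lie in $[0,M^2]$ and have conditional mean $\alpha_d^{t,N}\eta_{t-1}(f_{d,\alpha^{t,N}})$. Under (U2), it is at least $\alpha_d^{t,N}$ times $\Gamma_t(\mathbb I_{A_M}q_d/q_{\alpha^{t,N}})$. The latter is an average of variables in $[0,M^4]$ with conditional mean $\eta_{t-1}(f_{d,\alpha^{t,N}})$. In both cases, (3) and (6) give the second bound in (10).

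On $B_{t-1}$, the choice of $\mathscr S_0$ ensures that $\gamma_{t-1}(f_{d,\alpha})\ge e^{-4\varepsilon}\rho_{t-2}\,g_d(\alpha)$ for all $\alpha$ simultaneously. Together with $E_t$, this gives

$$\alpha_d^{t+1,N}\ge e^{-5\varepsilon}\alpha_d^{t,N}g_d(\alpha^{t,N})\,\frac{\rho_{t-2}}{Z_{t-1}Z_t}.$$

Now (11) follows from (9), and (12) from Lemma 4.1. □

4.3. *From drift to convergence.*

PROPOSITION 4.2. *Let $T=T_N\to\infty$ with $T=O(N)$. Suppose that, for every small enough $\varepsilon$, there are random variables $J_t\ge0$ with $\sup_t\mathbb EJ_t=o(1/\log N)$ such that, w.h.p.,*

$$V_{t+1}\le V_t-\Delta_t+8\varepsilon+\zeta_{t-1}+\zeta_t+J_t\qquad\text{for all }1\le t<T.\tag{13}$$

*Then $V_T\to0$ and $\alpha^{T,N}\to\alpha^\star$ in probability.*

PROOF. We first show that, w.h.p., each of the sums

$$\sum_{t=T-k}^{T-1}J_t,\qquad\sum_{t=T-k}^{T-1}\zeta_t,\qquad\sum_{t=T-k}^{T-1}\zeta_{t-1}$$

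is at most $\varepsilon k$ for all $1\le k<T$.

If the first bound fails for some $k\in(2^{j-1},2^j]$, then the last $2^j\wedge(T-1)$ terms have a sum above $\varepsilon2^{j-1}$. This has probability $o(1/\log N)$, uniformly over the $O(\log N)$ values of $j$.

For the other two sums, failure at a given $k$ has probability at most $e^{-\varepsilon k}$ by (9). For fixed $k$ this probability also tends to zero, because $Z_{T-l}\to1$ in probability for each fixed $l$ by Proposition 3.1. Dominated convergence in $k$ proves the claim.

Summing (13), we conclude that w.h.p.

$$V_T\le V_s+\sum_{t=s}^{T-1}(11\varepsilon-\Delta_t)\qquad\text{for all }1\le s\le T.$$

Given $v>0$, take $11\varepsilon\le\min\{v,\kappa(v)/2\}$. If $V_t>v$ for all $t\le T$, then $V_T\le v_0-(T-1)\kappa(v)/2$, which is impossible for large $N$. Taking for $s$ the last time with $V_s\le v$, we obtain $V_T\le2v$. Pinsker's inequality gives the convergence of the weights. □

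## 5. Joint limits.

5.1. *Convergence of the weights.*

THEOREM 5.1. *Assume* (A1)–(A3) *and let $t_N\to\infty$. Then $\alpha^{t_N,N}\to\alpha^\star$ in probability in each of the following cases:*

(a) *the update is* (U1), *and $t_N\le\Lambda_N^c$ for some $c<\sqrt{2\theta}$ and all large $N$;*

(b) *the update is* (U2), *and $t_N=O(N)$;*

(c) *the update is* (U1) *or* (U2), *assumption* (A4) *holds, and $t_N=O(N)$.*

PROOF. In cases (a) and (c) we show that, w.h.p., $B_{t-1}\cap E_t$ holds for all $1\le t\le t_N$. By (8), (12) and Proposition 3.1(iii), Proposition 4.2 then applies with $J_t=\log(1/\rho_{t-2})\mathbb I\{\tau>t\}$. Throughout, $\kappa=\kappa(v_0)$ and $11\varepsilon\le\kappa/2$.

*Case* (a). Choose $\bar a$ with $(1-b)c^2/2<\bar a<a$, and set

$$T=\lfloor\Lambda_N^c\rfloor,\qquad\ell=\log\log N,\qquad L=\log T+\ell,\qquad n=\lceil2\kappa^{-1}\log N\rceil+1.$$

Let $\xi_t=(4/\varepsilon)\gamma_t(G_N^c)$, and define $H_{-1}=0$ and $H_t=(H_{t-1}+\log\xi_t)^+$. The following four properties hold w.h.p.

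1. We have $\tau>T$, and $R_t\le T\log N$ for all $t\le T$. This follows from Proposition 3.1 and Markov's inequality.

2. The event $B_t$ holds for all $0\le t\le T$, and $E_t$ holds for every $1\le t\le T$ such that $V_t\le\bar a\log N$. Indeed, $T=N^{o(1)}$. When $R_{t-1}\le T\log N$, (5) and (10) bound the two conditional failure probabilities by $C\exp(-N^{3/4-o(1)})$ and $C\exp(-N^{1-\bar a/a-o(1)})$.

3. Every integer interval $I\subset[0,T]$ satisfies $\sum_{t\in I}\zeta_t\le L$. By (9) and the maximal inequality for nonnegative martingales, the failure probability is at most $e^{-L}$ for each left endpoint.

4. Every such interval with at most $n$ elements satisfies
$$\#\{t\in I:H_t>0\}\le L,\qquad\sum_{t\in I}H_t\le L+\frac{L^2}{2\ell}.$$
This is Lemma A.1. It applies because $\mathbb E[\xi_t\mid\mathcal F_{t-1}]\le e^{-\ell}/2$ by (7), and its failure probability is $O(1/\log N)$ because $ne^{-\ell}=O(1)$.

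We work on the intersection of these events. On $B_t$ we have $\gamma_t(G_N)\ge\frac78e^{-1/2}\rho_{t-1}\ge\rho_{t-1}/2$. Hence

$$\frac1{\rho_t}=1+\frac{\gamma_t(G_N^c)}{\gamma_t(G_N)}\le1+\frac{\varepsilon\xi_t}{2\rho_{t-1}}.$$

By induction, $1/\rho_t\le(1+\varepsilon)e^{H_t}$. Thus, whenever $V_t\le\bar a\log N$, inequality (11) gives

$$\log\frac{\alpha_d^{t,N}}{\alpha_d^{t+1,N}}\le-\log g_d(\alpha^{t,N})+8\varepsilon+\zeta_{t-1}+\zeta_t+H_{t-2},\qquad d\in S.\tag{14}$$

By (6) and (9), the right-hand side is at least $H_{t-2}-C$. If $b>0$, then $S=\{1,\dots,D\}$, and the left-hand side is nonpositive for at least one $d$ because the weights sum to one. Using the bound 0 for that index lowers the $\alpha^\star$-average of the right-hand sides by at least $bH_{t-2}-C$. We do so when $H_{t-2}>0$. Whether or not $b>0$, we obtain

$$V_{t+1}\le V_t-\Delta_t+9\varepsilon+\zeta_{t-1}+\zeta_t+(1-b)H_{t-2}+C\,\mathbb I\{H_{t-2}>0\}.\tag{15}$$

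Suppose now that $V_1,\dots,V_t\le\bar a\log N$ for some $t\le T$. Let $s\le t$ be the last index with $V_s\le v_0$, so that $\Delta_r\ge\kappa$ for $s<r\le t$. For $s\le t'\le t\wedge(s+n-1)$, summing (15) and using properties 3 and 4 yields

$$0\le V_{t'+1}\le\Theta-\frac\kappa2(t'-s),\qquad\Theta=v_0+1+CL+(1-b)\frac{L^2}{2\ell}.$$

Here $\Theta=\{(1-b)c^2/2+o(1)\}\log N$, so $\Theta\le\bar a\log N<\log N$ for large $N$. The value $t'=s+n-1$ would make the upper bound negative. Therefore $t<s+n-1$, and the choice $t'=t$ gives $V_{t+1}\le\bar a\log N$. By induction this bound holds up to time $T$, and property 2 completes the case.

*Case* (b). Under (U2), on $\{\tau>t\}$,

$$Z_t\alpha_d^{t+1,N}\ge\alpha_d^{t,N}M_0^{-2}\,\Gamma_t(\varphi_0)\ge\frac{\alpha_d^{t,N}}{4M_0^2R_{t-1}}.$$

Since $\Delta$ is bounded and $\zeta_{t-1}\ge-C$, this implies

$$V_{t+1}\le V_t-\Delta_t+\zeta_{t-1}+\zeta_t+C+\log R_{t-1}.$$

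Let $W_t=B_0\cap(B_{t-1}\cap E_t)^c\cap\{\tau>t\}$. Combining the last inequality with (12), we see that (13) holds on $B_0\cap\{\tau>t_N\}$ with

$$J_t=\log(1/\rho_{t-2})\mathbb I\{\tau>t\}+(C+\log R_{t-1})\mathbb I_{W_t}.$$

By (10), the bound $e^{-x}\le1/x$ and Proposition 3.1(i), $\mathbb P(W_t)=O(N^{-3/4})$ uniformly in $t$. Since $(\log R)^2\le R$ for $R\ge1$, the Cauchy–Schwarz inequality shows that the second term of $J_t$ has mean $O(N^{-3/8})$. The first term is controlled by (8), so Proposition 4.2 applies.

*Case* (c). Let $O_t=\{\tau\ge t,\ V_t\le v_0+1\}$, an event of $\mathcal F_{t-1}$. On $O_t$, (5) gives $\omega_{i,t}\le Cw_\star(\tilde x_{i,t-1},x_{i,t})$.

Let $0\le f\le1$, $s>0$ and $M'\ge1$. Split $\gamma_t(f)$ according to whether $(\tilde x_{i,t-1},x_{i,t})$ lies in $A_{M'}$. Apply Hoeffding's inequality to the bounded part, and Chebyshev's inequality with Proposition 3.1(i) to the remainder. This gives

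$$\mathbb P(\{|\gamma_t(f)-\pi(f)|>s\}\cap O_t)\le2e^{-Ns^2/(2M'^4)}+\frac{C\,\bar\pi(w_\star\mathbb I_{A_{M'}^c})}{Ns^2}.$$

Since $M'$ is arbitrary, (A4) shows that the left-hand side is $o(1/N)$, uniformly in $t$ and $f$.

Apply this to $f=1$, $\mathbb I_G$ and $\mathbb I_{G_N}$, and use the LLN at time 0. W.h.p., $\tau>t_N$ and the inequalities

$$\zeta_t\le\varepsilon,\qquad R_t\le2,\qquad\rho_t\ge e^{-\varepsilon}$$

hold at $t=0$ and at every $t\le t_N$ with $V_t\le v_0+1$. By Proposition 4.1, w.h.p. $B_0$ holds, and $B_t\cap E_t$ holds at every $t\le t_N$ with $R_{t-1}\le2$ and $V_t\le v_0+1$.

On these events, if $V_1,\dots,V_t\le v_0+1$, then (12) gives $V_{t+1}\le V_t-\Delta_t+11\varepsilon$. This is at most $v_0+1$, since $\Delta_t\ge\kappa$ when $V_t>v_0$. By induction, all the events $B_{t-1}\cap E_t$ hold, and moreover

$$\mathbb P(O_1\cap\dots\cap O_{t_N})\to1.\tag{16}$$

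This completes the proof. □

5.2. *The central limit theorem.* For $h\in L^1(\pi)$, write $\bar h=h-\pi(h)$ and

$$\sigma_\star^2=\iint\bar h(y)^2\,w_\star(x,y)\,\pi(dx)\pi(dy).$$

This is the asymptotic variance of the ideal self-normalized sampler that knows $\alpha^\star$ and draws its ancestors from $\pi$. It is finite as soon as $\bar\pi(\bar h(y)^2\pi(y)/q_d)<\infty$ for one $d\in S$.

THEOREM 5.2. *In any of the cases of Theorem* 5.1, *let $h\in L^1(\pi)$ satisfy $\sigma_\star^2<\infty$. Then:*

(i) $\sqrt N\sum_i\bar\omega_{i,t_N}\bar h(x_{i,t_N})$ *converges in law to* $\mathcal N(0,\sigma_\star^2)$;

(ii) *if $\pi(h^2)<\infty$, then $N^{-1/2}\sum_i\bar h(\tilde x_{i,t_N})$ converges in law to* $\mathcal N(0,\sigma_\star^2+\pi(\bar h^2))$;

(iii) *in case* (c), *the estimator based on the whole run satisfies*

$$\sqrt{Nt_N}\left(\frac{\sum_{t=1}^{t_N}\sum_i\omega_{i,t}h(x_{i,t})}{\sum_{t=1}^{t_N}\sum_i\omega_{i,t}}-\pi(h)\right)\xrightarrow{\ \mathcal L\ }\mathcal N(0,\sigma_\star^2).$$

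PROOF. We use the martingale CLT ([12], Corollary 3.1 and the remarks following it). It states that the row sums of a martingale difference array are asymptotically $\mathcal N(0,\sigma^2)$ if the summed conditional variances tend in probability to the constant $\sigma^2$ and the Lindeberg condition holds.

With $O_t$ as above, put $U_{i,t}=\omega_{i,t}\bar h(x_{i,t})\mathbb I_{O_t}$. Given $\mathcal F_{t-1}$, these variables are i.i.d. and centered, with variance

$$s_t=\eta_{t-1}(\phi_{\alpha^{t,N}})\mathbb I_{O_t},\qquad\phi_\alpha(x)=\int\bar h(y)^2\frac{\pi(y)}{q_\alpha(x,y)}\,\pi(dy).$$

By Proposition 3.1(i), uniformly in $t$ and $N$,

$$\mathbb E[U_{i,t}^2;|U_{i,t}|>K]\le8C\,\bar\pi(\bar h^2w_\star\mathbb I\{C|\bar h|w_\star>K\}).$$

The right-hand side tends to zero as $K\to\infty$, which gives the Lindeberg condition for (i) and (iii).

Next, let

$$\psi_v(x)=\int\bar h(y)^2\sup_{V(\alpha)\le v}\Big|\frac{\pi(y)}{q_\alpha(x,y)}-w_\star(x,y)\Big|\,\pi(dy).$$

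By (5) and dominated convergence, $\pi(\psi_v)\to0$ as $v\to0$. Moreover,

$$\mathbb E[|\eta_{t-1}(\phi_{\alpha^{t,N}}-\phi_{\alpha^\star})|;\tau\ge t,V_t\le v]\le8\pi(\psi_v).$$

We know that $V_{t_N}\to0$, and Theorem 3.1 gives $\eta_{t_N-1}(\phi_{\alpha^\star})\to\sigma_\star^2$. Hence $s_{t_N}\to\sigma_\star^2$, all limits being in probability. As $\mathbb P(O_{t_N})\to1$ and $Z_{t_N}\to1$ in probability, (i) follows.

For (ii), condition on $\mathcal F_{t_N}$. The resampled points are then i.i.d., and the conditional variance of $h$ tends to $\pi(\bar h^2)$ by Theorem 3.1. The conditional Lindeberg condition follows from Proposition 3.1(i) applied to $h^2\mathbb I\{|h|>K\}$. Thus the conditional characteristic function of $N^{-1/2}\sum_i\{h(\tilde x_{i,t_N})-\eta_{t_N}(h)\}$ tends in probability to that of $\mathcal N(0,\pi(\bar h^2))$. The statistic in (i) is $\mathcal F_{t_N}$-measurable, so the two variances add.

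For (iii), note that for every $K$,

$$s_t\le CK+C\eta_{t-1}((\phi_{\alpha^\star}-K)^+)\mathbb I\{\tau\ge t\}.$$

By Proposition 3.1(i), the variables $s_t$ are therefore uniformly integrable. So $\mathbb E|s_t-\sigma_\star^2|$ is bounded, and it tends to zero along every diverging sequence of times $t\le t_N$. It follows that $t_N^{-1}\sum_{t\le t_N}s_t\to\sigma_\star^2$ in $L^1$. The martingale CLT now applies to $(Nt_N)^{-1/2}\sum_{t,i}U_{i,t}$. Finally, (16) removes the indicators, and $t_N^{-1}\sum_{t=1}^{t_N}Z_t\to1$ in probability by Proposition 3.1. □

## 6. Counterexamples.

The notation introduced in each of the two constructions is local to it.

6.1. *Trapping of the population.*

PROPOSITION 6.1. *If $\limsup t_N/N=\infty$, there are a model satisfying* (A1) *and a bounded $h$ for which the conclusion of Theorem* 3.1 *fails.*

PROOF. Choose $4\le N_1<N_2<\cdots$ such that $T_j=t_{N_j}$ satisfies $j4^jN_j\le T_j\le N_{j+1}$. On $\Omega=\{0,1,\dots\}$, let $\pi(j)=2^{-j-1}$. Take all kernels equal to $q$, where for $i<j$

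$$q(i,j)=p_j=\frac{\pi(j)}{jN_j^2},\qquad q(j,i)=\frac{\pi(i)}{jN_jT_j},$$

and the remaining mass is on the diagonal. Let $\nu_0=q(0,\cdot)$ and $N=N_j$.

A union bound shows that, w.h.p., no particle jumps above $j$ or down from $j$ up to time $T_j$. Since $Np_jT_j\to\infty$, w.h.p. the state $j$ is proposed before time $T_j$. At the first such time, a particle at $j$ has weight $jN^2$. Given the past and the set of particles landing at $j$, the total weight of the others has mean at most $N/(1-p_j)\le2N$. So all resampled points are at $j$, except with probability at most $2/j$. Hence $\eta_{T_j}(\{0\})=0$ w.h.p., whereas $\pi(\{0\})=1/2$. □

6.2. *Extinction of a useful kernel.*

THEOREM 6.1. *Let $0<\theta_0\le1/2$ and $c>\sqrt{2\theta_0}$, and suppose that $t_N\ge\Lambda_N^c$ for infinitely many $N$. There are three-kernel models on a countable space that satisfy* (A1)–(A3), *have $\alpha^\star_2>0$ and $\theta$ arbitrarily close to $\theta_0$, and for which, under* (U1),

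$$\limsup_{N\to\infty}\mathbb P(\alpha_2^{t_N,N}=0)=1.$$

PROOF. *Step 1: three auxiliary densities.* Let $\langle\cdot\rangle$ denote the average over $z\in\{-1,1\}^2$. For $0<s<1/4$ and $k_0=\theta_0/(1-\theta_0)\le1$, set

$$r_1=1+sz_1,\qquad r_2=1+\frac{z_1+z_2}4,\qquad r_3=1-k_0\Big(sz_1+\frac{z_1+z_2}4\Big).$$

These functions are linearly independent, have mean one and take values in $[1/4,7/4]$. The mixture $r_\alpha=\sum_d\alpha_dr_d$ is identically 1 at

$$\beta=(\theta_0,\theta_0,1-\theta_0)/(1+\theta_0).$$

Thus $\beta$ is the unique maximizer of the strictly concave function $\langle\log r_\alpha\rangle$. The value of $\theta$ associated with $\beta$ is $\theta_0$.

Put $g^0_d(\alpha)=\langle r_d/r_\alpha\rangle$. At the vertex $\mathbf e=(1,0,0)$,

$$g_2^0(\mathbf e)=\frac{1-s/4}{1-s^2}<1,\qquad g_3^0(\mathbf e)=\frac{1+k_0s(s+1/4)}{1-s^2}>1.$$

As $s\to0$, the ratio $-\log g_2^0(\mathbf e)/\log g_3^0(\mathbf e)$ tends to $1/k_0$. Fix $c'\in(\sqrt{2\theta_0},c)$ and let $A=c'^2/2$. Then $A(1+1/k_0)=A/\theta_0>1$. We can therefore fix $s$, numbers $\bar g_2\in(g_2^0(\mathbf e),1)$ and $\bar g_3>g_3^0(\mathbf e)$, and $L>0$ such that

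$$L\log\bar g_3<A,\qquad L\log\bar g_2<A-1.\tag{17}$$

Let $U$ be a neighborhood of $\mathbf e$ in $\mathscr S$ on which $\alpha_1\ge1/2$, and such that $\sup_Ug_d^0<\bar g_d$ for $d=2,3$.

*Step 2: the model.* Among the integers with $t_N\ge\Lambda_N^c$, choose $N_1$ large and then $N_{j+1}\ge e^{N_j}$. For $j\ge1$, put

$$\lambda_j=\frac1{\log N_j\,\log\log N_j},\qquad u_j=\Lambda_{N_j}^{c'},\qquad\delta_j=N_j^{-3}.$$

Let $\lambda_0=1-\sum_{j\ge1}\lambda_j$ and $\delta_0=N_0=1$. Define a stochastic matrix by

$$p(i,j)=\frac{\lambda_j}{N_ju_j},\qquad p(j,i)=\lambda_i\delta_j\qquad(0\le i<j),$$

with the remaining mass, which is at least $1/2$, on the diagonal.

The state space consists of the pairs $(j,z)$, each of $\mu$-mass $1/4$, and an extra point $\partial$ of $\mu$-mass 1. We call $j$ the *level* of $(j,z)$. Set $\pi(j,z)=\lambda_j$, $\pi(\partial)=0$ and $\nu_0(j,z)=p(0,j)$, and let

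$$q_1((i,z),(j,z'))=p(i,j)r_1(z'),\qquad q_d((i,z),(j,z'))=p(i,j)\delta_jr_d(z')\quad(d=2,3).$$

Missing mass is sent to $\partial$, which is absorbing and is never resampled.

For a move between levels $i$ and $j$, $|\log q_d|=O(1+\log N_i+\log N_j)$. The series $\sum_j\lambda_j\log N_j$ converges, so (A1) and (A2) hold. Up to an additive constant,

$$\mathcal E(\alpha)=\lambda_0\langle\log r_\alpha\rangle+\sum_{j\ge1}\lambda_j\big\langle\log\{\alpha_1r_1+\delta_j(\alpha_2r_2+\alpha_3r_3)\}\big\rangle.$$

This function is strictly concave, which gives (A3). The last sum tends to zero uniformly in $\alpha$ as $N_1\to\infty$. For large $N_1$, therefore, $\alpha^\star$ is as close to $\beta$ as we wish, and $\theta$ is close to $\theta_0$.

*Step 3: typical iterations.* The model is now fixed. Run the algorithm with $N=N_j$, let $j\to\infty$, and write $\lambda=\lambda_j$ and $u=u_j$. All $o(1)$ terms below are uniform in time.

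W.h.p., the initial particles are at levels below $j$. Call a move *exceptional* if it goes above level $j$, goes from level $j$ to a lower level, or lands at level $j$ with label 2 or 3. From any level up to $j$, such a move has probability at most $3N^{-3}$. W.h.p., none occurs during the first $N$ iterations. Call a move from a lower level to level $j$ with label 1 an *entrance*.

We track the following quantities:

- $f_t$, the $\eta_t$-mass of the levels below $j$;
- $X_{d,t}$, the contribution to $Z_t$ of moves with label $d$ that start and end below level $j$, and $X_t=\sum_dX_{d,t}$;
- $Y_t$, the contribution to $Z_t$ of moves with label 1 from level $j$ to level $j$.

For moves into any level, $q_d/q_\alpha\le r_d/r_\alpha$ when $d=2,3$. Therefore

$$\mathbb E[X_t\mid\mathcal F_{t-1}]=(1-o(1))f_{t-1},\qquad\mathbb E[X_{d,t}\mid\mathcal F_{t-1}]\le f_{t-1}\alpha_d^{t,N}g_d^0(\alpha^{t,N})\quad(d=2,3).\tag{18}$$

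Let $a_0=\lambda_1/4$. If $\alpha_1\ge a_0$, then $\alpha_1q_1/q_\alpha\ge1-8\delta_i/a_0$ for moves into a level $i\ge1$. This is at least $1/2$ when $N_1$ is large. Hence, if $\alpha_1^{t,N}\ge a_0$ and the population is confined to levels up to $j$,

$$\mathbb E[X_{1,t}\mid\mathcal F_{t-1}]\ge2a_0f_{t-1},\qquad\mathbb E[Y_t\mid\mathcal F_{t-1}]=(1-o(1))\lambda(1-f_{t-1}).\tag{19}$$

The importance weights counted in $X_t$ are at most $4N_{j-1}^6\le4(\log N)^6$. Those counted in $Y_t$ are at most $8/a_0$ when $\alpha_1^{t,N}\ge a_0$. By Hoeffding's inequality, w.h.p. $X_t$, $X_{1,t}$ and $Y_t$ are within $N^{-1/3}$ of their conditional means at every $t\le N$ with $\alpha_1^{t,N}\ge a_0$. We work on these events from now on.

*Step 4: the first entrance.* Let $t_0$ be the time of the first entrance, and let $n=\lfloor L\log N\rfloor$. Before time $t_0\wedge N$ we have $f_t=1$, and by induction (19) gives $\alpha_1^{t+1,N}=X_{1,t}/X_t\ge a_0$. Each particle then makes an entrance with conditional probability at least $a_0\lambda/(Nu)$. Since $\lambda(\log N)^2\to\infty$, w.h.p. $t_0\le u(\log N)^2$. In that case, for large $N$,

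$$t_0+n+2\le\min(N,\Lambda_N^c).\tag{20}$$

The entrance probability of a particle never exceeds $\lambda/(Nu)$. So w.h.p. there is exactly one entrance during the iterations $t_0,\dots,t_0+n$.

The entering particle contributes between $u/2$ and $4u/a_0$ to $Z_{t_0}$, while $X_{t_0}=1+o(1)$. In terms of the odds $y_l=(1-f_{t_0+l})/f_{t_0+l}$, this gives

$$u/3\le y_0\le5u/a_0,\qquad\alpha_2^{t_0+1,N}+\alpha_3^{t_0+1,N}\le f_{t_0}\le3/u.$$

In particular, $\alpha^{t_0+1,N}\in U$.

*Step 5: extinction.* For $d=2,3$, let $\chi_{d,t}$ be $X_{d,t}$ divided by the bound on its mean in (18), with $0/0=0$. The products $\prod_{l=1}^k\chi_{d,t_0+l}$ form a nonnegative supermartingale. W.h.p., they are at most $\log N$ for all $k$.

Suppose that $1\le k\le n$ and $\alpha^{t_0+l,N}\in U$ for $1\le l\le k$. As long as $y_{l-1}\le5u/a_0$, we have $f_{t_0+l-1}\ge N^{-o(1)}$, and hence $X_{t_0+l}=(1+o(1))f_{t_0+l-1}$. By (19) and $N^{-1/3}=o(\lambda)$,

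$$y_l=\frac{Y_{t_0+l}}{X_{t_0+l}}=(1+o(1))\lambda y_{l-1}+O(N^{-1/3}).$$

The bound $y_l\le5u/a_0$ thus persists for all $l\le k$. Put $m=\lfloor\log u/\log(2/\lambda)\rfloor-1$. The same recursion gives $y_l\ge(\lambda/2)^lu/3$ for $l\le k\wedge m$, and so

$$f_{t_0+l}\le\frac3u\Big(\frac2\lambda\Big)^l\le\frac{3\lambda}2,\qquad0\le l\le k\wedge m.$$

For $t_0<t\le t_0+k$ and $d=2,3$, we have

$$\alpha_d^{t+1,N}=f_t\,\frac{X_{d,t}}{X_t}\le f_t\,\bar g_d\,\chi_{d,t}\,\alpha_d^{t,N}.$$

Multiplying these inequalities yields

$$\alpha_d^{t_0+k+1,N}\le(\log N)\,\bar g_d^{\,k}\prod_{l=0}^{k\wedge m}\frac3u\Big(\frac2\lambda\Big)^l.\tag{21}$$

For $k\le m$, the right-hand side is at most $3(\log N)/u$, since $3\lambda\bar g_d/2\le1$. For $k\ge m$, the product equals

$$\exp\Big\{-(1+o(1))\frac{(\log u)^2}{2\log\log N}\Big\}=N^{-A+o(1)}.$$

By the first inequality in (17), the bound (21) tends to zero uniformly in $k\le n$. Hence $\alpha^{t_0+k+1,N}\in U$, and the induction continues up to $k=n$.

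For large $N$ we have $n\ge m$. The second inequality in (17) then gives

$$\alpha_2^{t_0+n+1,N}\le N^{-A+L\log\bar g_2+o(1)}=o(1/N).$$

W.h.p., no particle receives label 2 at time $t_0+n+1$, while $X_{t_0+n+1}>0$. Under (U1), the second weight is zero from then on. By (20), this happens no later than time $t_N$. □

COROLLARY 6.1. *Let $t_N\to\infty$. Under* (U1), *$\alpha^{t_N,N}\to\alpha^\star$ in probability in every model satisfying* (A1)–(A3) *if and only if*

$$\log t_N=o\big(\sqrt{\log N\,\log\log N}\big).$$

PROOF. Sufficiency follows from Theorem 5.1(a), since $\theta>0$. If the condition fails, then $t_N\ge\Lambda_N^c$ infinitely often for some $c>0$. Apply Theorem 6.1 with $\theta_0<\min(c^2/2,1/2)$. □

## 7. Conclusion and perspectives.

The assumptions that justify the iterated limit (1) also justify a joint limit, and Corollary 6.1 gives exactly the schedules that are valid for all models. The population itself remains consistent for $O(N)$ iterations. The earlier failure comes from the indicators in (U1), which can turn a temporary loss of weight into a permanent one. Rule (U2) removes this mechanism using only quantities already computed for the importance weights.

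Three questions are left open. We have not treated the critical value $c=\sqrt{2\theta}$. The linear range has been shown to be maximal only for the LLN under (A1), and not in cases (b) and (c) of Theorem 5.1. Finally, we have given no rate for the convergence of the mixture weights.

## APPENDIX A: THE AREA UNDER A REFLECTED WALK

LEMMA A.1. *Let $(\xi_t)_{t\ge0}$ be nonnegative and adapted, with $\mathbb E[\xi_t\mid\mathcal F_{t-1}]\le e^{-\ell}/2$ for some $\ell\ge1$. Set $H_{-1}=0$ and $H_t=(H_{t-1}+\log\xi_t)^+$. Let $n$ and $T$ be positive integers, and let $1\le L\le n$. With probability at least $1-(T+1)\exp(2ne^{1-\ell}-L)$, every integer interval $I\subset[0,T]$ with at most $n$ elements satisfies*

$$\#\{t\in I:H_t>0\}\le L,\qquad\sum_{t\in I}H_t\le L+\frac{L^2}{2\ell}.$$

PROOF. For $0\le u\le v$, let

$$Y(u,v)=1+(v-u)\ell+\sum_{t=u}^v\log\xi_t.$$

For pairwise disjoint intervals $[u_j,v_j]$, successive conditioning gives

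$$\mathbb E\exp\sum_jY(u_j,v_j)\le\prod_je^{1-\ell}\,2^{-(v_j-u_j+1)}.$$

Sum this over all disjoint families whose left endpoints lie in $[s,s+2n)$. The total is at most $(1+e^{1-\ell})^{2n}$. Apply Markov's inequality and a union bound over $0\le s\le T$. With the stated probability, every such family satisfies $\sum_jY(u_j,v_j)\le L$. We work on this event.

Call a maximal interval on which $H>0$ an *excursion*. If an excursion starts at $u$ and contains $v$, then

$$Y(u,v)=1+(v-u)\ell+H_v.\tag{22}$$

An excursion that starts by time $T$ therefore has at most $L\le n$ elements. Consequently, the excursions meeting $I$ have their starting points $u_j$ in a single interval $[s,s+2n)$ with $0\le s\le T$.

Let $Y_j$ be the maximum of $Y(u_j,v)$ over $v$ in the $j$th of these excursions. The maximizing intervals are disjoint, so $\sum_jY_j\le L$. By (22), the $j$th excursion has at most $Y_j$ elements, and the sum of $H$ over it is at most

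$$\sum_{k\ge0}(Y_j-k\ell)^+\le Y_j+\frac{Y_j^2}{2\ell}.$$

Summing over $j$ and using $\sum_jY_j^2\le L^2$ proves both bounds. □
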